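# Communicating with Unknown Teammates: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that joins an unfamiliar team must learn about its task and its teammates while deciding what to tell them. Barrett, Agmon, Hazon, Kraus, and Stone studied this problem in a two-armed bandit with $n$ teammates and $R$ rounds. Their main theorem states that an $\eta$-optimal behavior can be found in poly$(n,R,1/\eta)$ time, even when both the arms and the teammates' parameters are unknown. Their proof covers a continuous belief space and then invokes a general approximation theorem for partially observable planning. This paper gives an elementary proof that needs neither step. Only polynomially many likelihood functions can arise, so ordinary backward induction solves the problem. The only error comes from rounding logarithms and square roots, and the running time therefore improves to poly$(n,R,\log(1/\eta))$.

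## 1 Introduction

In *ad hoc teamwork*, an agent cooperates with teammates with whom it had no chance to coordinate in advance [11]. Messages can help such an agent, but their value depends on how the teammates will react, which the agent must learn during the task. Barrett et al. [2] captured this difficulty in a bandit problem and showed that near-optimal planning in it takes polynomial time. Their argument models the problem as a Partially Observable Markov Decision Process (POMDP), bounds the covering number of its belief space, and applies a theorem of Hsu, Lee, and Rong [6], carried over from discounted rewards to a finite horizon.

The covering is needed there because two parts of the belief are treated as arbitrary real numbers: the endpoints of an interval containing a teammate parameter, and the probability of each teammate type. However, neither is arbitrary. The endpoints come from a short list that is known before play begins, and the type probability is determined by these endpoints and a few counts. The agent can therefore enumerate everything that it might come to believe.

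This paper draws three conclusions from that observation. First, the main theorem of Barrett et al. [2, Theorem 2] has a short proof that uses no result about POMDPs. Second, the dependence of the running time on $1/\eta$ drops from polynomial to polylogarithmic. Third, with exact real arithmetic, the same algorithm is exactly optimal.

## 2 Background and Problem Description

This section restates the setting of [2].

### 2.1 Bandit Setting

An ad hoc agent and $n$ teammates play for $R$ rounds. There are two arms, and each pull of arm $i$ independently pays 1 with probability $\mu_i$ and 0 otherwise. A round begins with a communication phase, in which each player may send up to three messages: its last result, its statistics for one arm, and a suggested arm. This gives the ad hoc agent 18 choices. In the action phase that follows, all players pull an arm at once, and the ad hoc agent sees every pull and payoff. The team's reward is its total payoff minus the cost of its messages. Each message has a known cost in $[0,C]$.

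### 2.2 Teammate Behavior

The teammates pool their own results with those that the ad hoc agent has reported, obtaining $p_i$ pulls and $s_i$ successes for arm $i$. They share a hidden type $\tau\in\{\mathrm G,\mathrm U\}$ and a hidden parameter $z\in[0,1]$, which [2] calls $\varepsilon$ for the first type and $c$ for the second.

- **G ($\varepsilon$-greedy).** Each teammate independently pulls a uniformly random arm with probability $z$, and otherwise an arm maximizing $s_i/p_i$.
- **U (upper confidence bound, UCB).** Each teammate pulls an arm maximizing

$$\frac{s_i}{p_i}+z\sqrt{\frac{\ln(p_0+p_1)}{p_i}}. \tag{1}$$

Ties may be broken by a fixed rule or by fair coins. An untried arm may be given priority or a default score that does not involve $z$. As in [2, Section 4.2], the teammates' messages serve to pool their results and reveal nothing further about their behavior. These messages therefore enter the planning problem only through their known expected cost.

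Write $\theta=(\tau,z,\mu_0,\mu_1)$. Under the prior, these four values are independent, $\tau=\mathrm G$ with a given probability $p$, and the other three are uniform on $[0,1]$. Let $J(\pi)$ be the expected team reward when $\theta$ is drawn from the prior and the ad hoc agent follows a policy $\pi$. The policy is *$\eta$-optimal* if $J(\pi)\ge J(\pi')-\eta$ for every policy $\pi'$, including randomized and history-dependent ones. We take $0<\eta<1$. The numerical inputs are rational, and our time bounds suppress a polynomial dependence on their length.

## 3 Applying the Model

Following [2], the observable *state* $x$ holds three sets of pull and success counts: the teammates', the ad hoc agent's, and those that the ad hoc agent has communicated. It also holds the round, the phase, and the latest suggestion. We add the ad hoc agent's last result, since a message may report it. A state is thus a fixed number of integers of size $O(nR)$, and the set $X$ of states has size poly$(n,R)$.

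After the ad hoc agent takes an action $a$, it sees an *outcome* $o$. A communication phase has a single, empty outcome. In an action phase, $o$ lists the teammates' arms and all $n+1$ payoffs. Its *tally* consists of the ad hoc agent's payoff and the four numbers $m_{iy}$ of teammates who pulled arm $i$ and received $y$. The next state and the reward $\rho(x,a,o)$ are known, efficiently computable functions of $x$, $a$, and the tally.

We need just one property of the teammates. In a fixed state $x$, the difference between the two scores in Eq. 1 is an affine function of $z$, so it changes sign at most once. Let the *threshold* $t(x)$ be its root, clipped to $[0,1]$, and set $t(x)=0$ if the choice does not depend on $z$. Let $T=\{0,1\}\cup\{t(x):x\in X\}$, and discard the event $z\in T$, which has probability zero. For either type, the probability that a teammate pulls a given arm in state $x$ is then a known member of the list

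$$0,\quad \tfrac12,\quad 1,\quad \tfrac z2,\quad 1-\tfrac z2,\quad \mathbf 1[z<t(x)],\quad \mathbf 1[z>t(x)]. \tag{2}$$

A *history* $h$ is any sequence of actions and outcomes for the first several phases, even one of probability zero. We write $hao$ for its extension by one phase. The *likelihood* $L_h(\theta)$ is the product of the probabilities of the outcomes in $h$, each given $\theta$ and the preceding state and action. The *weight* of $h$ is the prior average

$$w(h)=\mathbb E_\theta\, L_h(\theta).$$

Under a deterministic policy, $h$ occurs with probability $w(h)$ if its actions agree with the policy, and with probability zero otherwise.

## 4 Theoretical Analysis

Section 4.1 counts the likelihoods, Section 4.2 plans exactly when the thresholds are given, and Section 4.3 allows the thresholds to be rounded. Table 1 compares the results with the earlier bound.

| Solution Type | Cost | Source |
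|---|---|---|
| $\eta$-optimal | poly$(n,R,1/\eta)$ time | [2] |
| Exact, given the thresholds | poly$(n,R)$ arithmetic operations | Section 4.2 |
| $\eta$-optimal | poly$(n,R,\log(1/\eta))$ bit operations | Section 4.3 |

Table 1: Planning with unknown arms and unknown teammates.

### 4.1 Counting the Likelihoods

Although there are exponentially many histories, the likelihood of each has a short description.

**Lemma 1.** *Each history $h$ has a summary $\sigma(h)$, which includes its current state, such that:*

*(a) there are only poly$(n,R)$ summaries;*

*(b) $\sigma(hao)$ can be computed from $\sigma(h)$, $a$, and the tally of $o$;*

*(c) $w(h)$ can be computed from $\sigma(h)$.*

*Given the thresholds, both computations take poly$(n,R)$ arithmetic operations and comparisons.*

*Proof.* The likelihood has one factor for each payoff and one for each choice made by a teammate. Suppose that all players together have pulled arm $i$ a total of $N_i$ times with $S_i$ successes. These totals can be read from the state, and

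$$L_h(\theta)=f_\tau(z)\prod_{i=0}^{1}\mu_i^{S_i}(1-\mu_i)^{N_i-S_i},$$

where each of $f_{\mathrm G}$ and $f_{\mathrm U}$ is a product of at most $nR$ functions from Eq. 2. Every function in Eq. 2 has the form

$$2^{-d}\,z^{j}\,(2-z)^{k}\;\mathbf 1[\ell<z<u],\qquad \ell,u\in T, \tag{3}$$

with $d,j,k\in\{0,1\}$, where an empty interval gives the zero function. To multiply such functions, we add the exponents and keep the largest $\ell$ and the smallest $u$. Hence $f_{\mathrm G}$ and $f_{\mathrm U}$ also have the form of Eq. 3, with exponents at most $nR$.

Let $\sigma(h)$ consist of the state and these two tuples $(d,j,k,\ell,u)$, both of which start at $(0,0,0,0,1)$. There are at most $|X|(nR+1)^6|T|^4$ summaries and $|T|\le|X|+2$, which proves (a). The state and the tally determine the factors that a phase contributes, which proves (b). Finally, integrating over the prior gives

$$w(h)=\left(p\int_0^1 f_{\mathrm G}\,dz+(1-p)\int_0^1 f_{\mathrm U}\,dz\right)\prod_{i=0}^1\frac{S_i!\,(N_i-S_i)!}{(N_i+1)!}. \tag{4}$$

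Each integral is zero if $\ell\ge u$. Otherwise, we expand $(2-z)^k$ and integrate term by term from $\ell$ to $u$. This proves (c). □

### 4.2 Exact Thresholds

We now apply backward induction directly to the weights. Set $V(h)=0$ if $h$ contains all $2R$ phases. For a shorter history with current state $x$, set

$$V(h)=\max_a\sum_o\big[\,w(hao)\,\rho(x,a,o)+V(hao)\,\big]. \tag{5}$$

**Proposition 1.** *Given the thresholds, an optimal policy can be computed with poly$(n,R)$ arithmetic operations and comparisons. If the thresholds are rationals of at most $b$ bits, then poly$(n,R,b)$ bit operations suffice.*

*Proof.* For a deterministic policy $\pi$, define $V^\pi$ by the same recursion, using $a=\pi(h)$ in place of the maximum. Unrolled at the empty history, $V^\pi$ is the sum of $w(hao)\rho(x,a,o)$ over all histories $hao$ that agree with $\pi$. This sum is $J(\pi)$. By backward induction, $V^\pi\le V$, with equality if $\pi$ always takes a maximizing action in Eq. 5. Such a policy is therefore optimal, since a randomized policy is a mixture of deterministic ones.

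By Lemma 1(b), Lemma 1(c), and backward induction, the sum in Eq. 5 depends only on $\sigma(h)$ and $a$, and outcomes with the same tally contribute equal terms. In an action phase there are at most $2(n+1)^3$ tallies, each shared by $n!/(m_{00}!\,m_{01}!\,m_{10}!\,m_{11}!)$ outcomes. We can thus list the summaries forward from the empty history, and then evaluate Eq. 5 backward, once per summary, storing a maximizing action. By Lemma 1(a), this takes poly$(n,R)$ operations. During play, the agent updates its summary and looks up the stored action.

For rational thresholds, Eq. 4 shows that the products $w\rho$ are polynomially many rationals of polynomial length. Multiplying them all by the product of their denominators makes the recursion integral, and each of its $2R$ levels then adds only $O(n)$ bits. □

### 4.3 Rounded Thresholds

The true thresholds may be irrational. However, Proposition 1 used only Eq. 2, so it applies equally to a team whose thresholds have been moved. Replace each $t(x)$ by a rational $\hat t(x)\in[0,1]$ within $\delta$ of it, and let $\hat J$ denote expected reward with the resulting team.

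The two teams act by identical rules unless $z$ lies between $t(x)$ and $\hat t(x)$ for some $x$, which has probability at most $|X|\delta$. The total reward always lies in a fixed interval of length $D=(n+1)R(1+3C)$. Choosing $\delta=\eta/(2D|X|)$ therefore gives $|J(\pi)-\hat J(\pi)|\le\eta/2$ for every policy $\pi$. Let $\hat\pi$ be the policy that Proposition 1 computes for the rounded team. It is defined on all histories, and for every $\pi$,

$$J(\hat\pi)\ \ge\ \hat J(\hat\pi)-\eta/2\ \ge\ \hat J(\pi)-\eta/2\ \ge\ J(\pi)-\eta.$$

It remains to compute $\hat t(x)$. Before clipping, a threshold is a rational difference of scores divided by the difference between the two coefficients of $z$ in Eq. 1. The counts are integers no larger than $M=(n+1)R$, so the latter difference, when nonzero, has magnitude $\Omega(M^{-3/2})$. Evaluating the logarithm and square roots to $b=O(\log(M/\delta))$ bits is therefore enough, and takes poly$(b)$ time. This completes the proof of the main theorem.

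**Theorem 1.** *Suppose that the arms' success probabilities are unknown with uniform priors, that the teammates are $\varepsilon$-greedy or UCB with an unknown parameter uniform on $[0,1]$, and that their pulls and payoffs are observed. Then the ad hoc agent can compute an $\eta$-optimal policy for acting and communicating in poly$(n,R,\log(1/\eta))$ time, and in particular in poly$(n,R,1/\eta)$ time.*

If the arms are known, the product in Eq. 4 is replaced by $\prod_i\mu_i^{S_i}(1-\mu_i)^{N_i-S_i}$ and nothing else changes. This gives Theorem 1 of [2] with the same improvement.

**Corollary 1.** *The same time bound holds when the arms' success probabilities are given.*

## 5 Related Work

The closest work is that of Barrett et al. [2], whose argument is, to our knowledge, the only earlier proof of the theorem. The problem and the observable state are theirs. So are the observations that evidence about $\varepsilon$ and the arms reduces to counts, and that evidence about $c$ reduces to an interval. The present paper adds that the interval's endpoints lie in the small set $T$ and that the type probability needs no coordinate of its own. These two facts remove the covering, the theorem of Hsu et al. [6], and the transfer of that theorem to a finite horizon.

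Two modeling points deserve mention. First, Lemma 1 of [2] treats the numbers of greedy and random pulls as observed, although a random pull can land on the greedy arm. The factor $1-z/2$ in Eq. 2 avoids that assumption. If the distinction is observable, our proof needs only a finer tally and one more exponent, for the factor $1-z$. Second, the entry chosen from Eq. 2 may depend on the whole state, so teammates that obey suggestions according to a known deterministic rule are also covered. The experiments in [2] add a hidden probability of following suggestions, which is outside both their theorem and ours.

The tools used here are classical. Dynamic programming over success counts in Bayesian bandits goes back to Bellman [3], and Jacko [7] surveys its history. Duff [5] develops the same idea for Bayes-adaptive Markov decision processes. In general, that construction keeps counts for every transition and has exponential size, which is why Lemma 1 is needed. Weighting rewards by chance probabilities, as Eq. 5 does, is familiar from the sequence form of extensive games [13]. The comparison of two nearby models in Section 4.3 is in the style of the simulation lemma of Kearns and Singh [8].

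Within ad hoc teamwork, Stone and Kraus [12] study a bandit with a teammate of known behavior. Albrecht and Stone [1] estimate continuous parameters of teammate types, and Macke et al. [9] plan when to query a teammate. Chan et al. [4] consider a robot that assists a person who is learning a bandit. Mirsky et al. [10] survey the area.

## 6 Conclusion

This paper shows that the bandit problem of Barrett et al. is tractable for an elementary reason. For each teammate type, every likelihood is a product of powers of a few fixed functions, restricted to one of polynomially many intervals. Backward induction over these likelihoods finds an optimal policy, and rounding the thresholds gives an $\eta$-optimal policy in poly$(n,R,\log(1/\eta))$ time. The degree of the polynomial is large, so sampling methods such as the one evaluated in [2] remain the practical choice for large instances.
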